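# Mutual Information as a Joint Diagonalization Criterion for Measure-Transformed Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian measure-transformed independent component analysis (Gaussian-MTICA) separates sources by making local covariance matrices, computed under Gaussian windows, as diagonal as possible. We determine what this criterion measures. If the window may be narrower along one coordinate, the squared off-diagonal entries, integrated over all windows, give exactly the mutual information of the coordinates. With the isotropic windows of Gaussian-MTICA, a normalized criterion bounds mutual information from below, with equality for Gaussian and binary vectors. We then find how much information this criterion can miss in dimension $p$. For bounded vectors whose criterion is at most a level between $p^{1/(m+1)}$ and $p^{1/m}$, the largest information per coordinate converges to a scalar capacity: the most information that a label can carry about a variable without affecting its first $m$ moments. On a $q$-letter alphabet, the threshold for certifying near-independence is therefore $p^{1/(q-1)}$. On an interval, no positive power of $p$ suffices.

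## 1 Introduction

Independent component analysis (ICA) looks for linear coordinates in which a random vector has independent components. Its reference contrast is the mutual information of those coordinates (Comon, 1994). Many algorithms use a different contrast, the residual of an approximate joint diagonalization (Cardoso and Souloumiac, 1996). In Gaussian-MTICA (Todros and Hero, 2013), the matrices to be diagonalized are covariances of the data reweighted by Gaussian windows centered at random test-points. Related weightings appear in Yeredor (2000) and Bedychaj et al. (2019). Todros and Hero interpret their method as reducing local linear dependence. This raises the question studied here: *how much of the total dependence is local linear dependence?*

Earlier links between second-order criteria and information are restricted, approximate or one-sided. For nonstationary Gaussian sources, a log-determinant diagonalization criterion is a mutual information (Pham and Cardoso, 2001). The kernel generalized variance matches mutual information to second order near independence (Bach and Jordan, 2002). Mixed derivatives of the log-density bound conditional mutual information under a logarithmic Sobolev inequality (Baptista et al., 2024). In stochastic localization, integrated squared local covariances are bounded by variance or entropy (Eldan, 2020; El Alaoui and Montanari, 2022).

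In this paper we give a three-part answer. (1) With windows that are narrower along one axis, local linear dependence accounts for all of the mutual information, for every vector of finite variance. (2) With isotropic windows it accounts for a part, which is the whole for Gaussian and binary vectors. (3) For bounded vectors in high dimension, the information that can escape isotropic windows follows an exact staircase law.

The first part follows by integrating known derivative formulas for Gaussian channels (Guo et al., 2005; Payaró and Palomar, 2009). The latter paper identifies the Hessian of input-output information with the mean entrywise square of the posterior covariance. Our contribution there is the integrated form and its use as a diagonalization criterion. The third part is the main result, and we know of no earlier sharp converse of this kind. Its proof borrows Hermite debiasing and moment matching from Gaussian mixture estimation (Wu and Yang, 2020).

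Section 2 recalls the measure-transformed covariance. Sections 3 and 4 treat anisotropic and isotropic windows, and Section 5 gives the staircase law. Section 6 compares the two kinds of window, and Section 7 concludes. Proofs are collected in the Appendices.

## 2 Measure-transformed covariances: Review

### 2.1 Preliminaries

Let $X=[X_1,\dots,X_p]^T$, $p\ge2$, have law $P_X$, and assume throughout that $E\|X\|^2<\infty$. Write $X_{-j}$ for $X$ without its $j$-th entry, and $G$ for an independent standard Gaussian vector. The mutual information of the coordinates, or total correlation, is
$$\mathrm{MI}(X)=\mathrm{KL}\big(P_X\,\big\|\,P_{X_1}\otimes\cdots\otimes P_{X_p}\big)\in[0,\infty].$$
Shannon's information between two random elements is $I(\cdot\,;\cdot)$. Logarithms are natural, and sums over $j\ne k$ run over ordered pairs.

### 2.2 The Gaussian MT-covariance

A positive function $u$, the MT-function, transforms $P_X$ into the law $u(x)P_X(dx)/E[u(X)]$. The covariance of this law is the MT-covariance. Gaussian-MTICA uses the windows
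$$u(x)=\exp\big(-s\|x-t\|^2/2\big),$$
with test-point $t$ and precision $s=\tau^{-2}$, where $\tau$ is the width.

Given whitened data $Z$, the method seeks an orthogonal $V$ for which the MT-covariances of $X=VZ$ are nearly diagonal. We measure the departure from diagonality by squared off-diagonal entries, and study it as a functional of the law of $X$.

## 3 Anisotropic windows

### 3.1 Matched test-points

**Definition 1.** For an index $j$ and precisions $a,b>0$, let
$$u(x;t)=\exp\Big(-\frac a2(x_j-t_j)^2-\frac b2\sum_{k\ne j}(x_k-t_k)^2\Big).$$
A *matched test-point* $T$ is a random vector with density proportional to $t\mapsto E[u(X;t)]$. The MT-covariance of $X$ generated by $u(\cdot\,;T)$ is denoted by $\Sigma^{(j)}(a,b)$. In the isotropic case $a=b=s$ it is denoted by $\Sigma(s)$.

A matched test-point is simply a data point plus Gaussian noise with the shape of the window. Expectations below are taken over this test-point.

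### 3.2 The mutual information identity

**Theorem 1.** *For every $h\ge0$, with $0^{-2}=\infty$,*
$$\mathrm{MI}(X+hG)=\frac12\sum_{j\ne k}\ \iint_{0<b<a<h^{-2}}E\Big[\Sigma^{(j)}_{jk}(a,b)^2\Big]\,db\,da. \tag{1}$$
[Proved in Appendix B]

No density is required, and at $h=0$ both sides may be infinite. For example, if $X_1=X_2$ is standard Gaussian, the off-diagonal entry is $(1+a+b)^{-1}$. With $s=h^{-2}$, both sides of (1) equal $\frac12\log\frac{(1+s)^2}{1+2s}$.

### 3.3 The resulting ICA contrast

Theorem 1 also applies to the empirical law of a whitened sample, whose MT-covariances are the empirical ones of Todros and Hero. The joint entropy of the smoothed sample is invariant under rotation. This gives the following finite-sample statement.

**Corollary 1.** *Let $\hat Z$ have the empirical law of a whitened sample, let $V$ be orthogonal, and let $h>0$. Up to a constant independent of $V$, the right side of (1) for $X=V\hat Z$ is the sum of the entropies of the Gaussian kernel density estimates, with bandwidth $h$, of the $p$ outputs.*

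Thus a measure-transformed diagonalization criterion coincides with a kernel-density entropy contrast of the kind used by Boscolo et al. (2004).

## 4 Isotropic windows

### 4.1 The isotropic criterion

**Definition 2.** With $0/0=0$, put
$$J_0(s)=\sum_{j\ne k}E\big[\Sigma_{jk}(s)^2\big],\qquad J(s)=\sum_{j\ne k}E\left[\frac{\Sigma_{jk}(s)^2}{\Sigma_{jj}(s)}\right],$$
$$D_0(X)=\frac12\int_0^\infty J_0(s)\,ds,\qquad D(X)=\frac12\int_0^\infty J(s)\,ds.$$

Here $J_0$ is the least-squares diagonalization residual at one width. A term of $J$ is the local variance of $X_k$ explained by linear regression on $X_j$. If $X\in[-1,1]^p$, then $D_0\le D$.

**Theorem 2.** *$D(X)\le\mathrm{MI}(X)$. Equality holds if $X$ is Gaussian, or if each coordinate takes at most two values. When $\mathrm{MI}(X)<\infty$, equality holds if and only if, under almost every isotropic window, the regression of each coordinate on each other coordinate is affine.* [Proved in Appendix C]

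Suppose that $Z=US$, with $U$ orthogonal and independent sources $S_l$. Let $\sigma_l$ be the MT-variance of $S_l$ at precision $s$, and put $\pi_{jl}=(VU)_{jl}^2$. The isotropic MT-covariance of $VZ$ is $VU\,\mathrm{diag}(\sigma_l)\,(VU)^T$, so Theorem 2 reads
$$\mathrm{MI}(VZ)\ge\frac12\sum_j\int_0^\infty E\left[\frac{\sum_{l<l'}\pi_{jl}\pi_{jl'}(\sigma_l-\sigma_{l'})^2}{\sum_l\pi_{jl}\sigma_l}\right]ds.$$
The eigenvalue gaps on which Gaussian-MTICA relies thus bound the information contrast from below. For two summands, Eldan and Mikulincer (2020) proved a bound of the same shape for the Shannon–Stam deficit.

### 4.2 Strongly log-concave vectors

Under a convexity assumption there is also a dimension-free upper bound.

**Proposition 1.** *Let $X$ have density $e^{-\Psi}$, with $\Psi(x)-\|x\|^2/2$ convex. Then*
$$\frac12\int_0^\infty(1+s)J_0(s)\,ds\ \le\ \mathrm{MI}(X)\ \le\ \frac12\int_0^\infty s(1+s)J_0(s)\,ds.$$
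[Proved in Appendix D]

The next section shows that such a converse fails in general, and determines by how much.

## 5 The information hidden from isotropic windows

### 5.1 A scalar capacity

Fix a nonempty compact set $K\subset[-1,1]$. Fix also a resolution $h>0$; if $K$ is finite, $h=0$ is allowed.

**Definition 3.** For $m\ge1$, let
$$C_m(K,h)=\sup I(\theta;\xi+hG_1).$$
The supremum is over pairs $(\theta,\xi)$ with $\xi\in K$, such that $E[\xi^l\mid\theta]$ is almost surely constant for $l=1,\dots,m$.

### 5.2 The staircase law

**Theorem 3.** *Let $m\ge1$, and let $\varepsilon_p$ satisfy*
$$\varepsilon_p/p^{1/(m+1)}\to\infty,\qquad \varepsilon_p/p^{1/m}\to0. \tag{2}$$
*Then*
$$\lim_{p\to\infty}\ \frac1p\,\sup\Big\{\mathrm{MI}(X+hG):\ X\in K^p,\ D(X)\le\varepsilon_p\Big\}=C_m(K,h).$$
*The same holds with $D_0$ in place of $D$. The lower bound needs only the first condition in (2), and the upper bound needs only the second.* [Proved in Appendix G]

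The supremum is over all laws on $K^p$, with no structural assumption.

**Corollary 2.** *(1) Let $K$ have $q\ge3$ points. If $D(X)=o(p^{1/(q-1)})$, then $\mathrm{MI}(X)=o(p)$. If $\varepsilon_p/p^{1/(q-1)}\to\infty$, there are vectors in $K^p$ with $D(X)\le\varepsilon_p$ and $\mathrm{MI}(X)\ge(\log2-o(1))p$.*

*(2) Let $K=[-1,1]$ and $h>0$. If $D(X)\le p^{o(1)}$, then $\mathrm{MI}(X+hG)=o(p)$. For no fixed $\gamma>0$ does $D(X)\le p^\gamma$ imply this conclusion.* [Proved in Appendix G]

On a three-letter alphabet, a criterion value of $p^{0.49}$ certifies vanishing information per coordinate, while $p^{0.51}$ can conceal a full bit per coordinate. On a two-letter alphabet nothing is concealed from $D$, by Theorem 2.

### 5.3 The two mechanisms

The upper bound rests on the following estimate. It says that a small criterion makes the low moments of a typical coordinate unpredictable from noisy observations of all the others.

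**Proposition 2.** *Let $X\in[-1,1]^p$, $s_*\ge1$, $1\le l\le m$, and $\delta=p^{-1/m}D_0(X)$. There is a constant $C=C(m,s_*)$ such that*
$$\frac1p\sum_j\mathrm{Var}\Big(E\big[X_j^l\,\big|\,X_{-j}+s_*^{-1/2}G_{-j}\big]\Big)\le p^{-1/m}+\sqrt{2\delta}+C\delta.$$
[Proved in Appendix E]

The lower bound is approached by coordinates that share a hidden label.

**Proposition 3.** *Let $\nu_1,\dots,\nu_n$ be distinct probability measures with a common finite support in $[-1,1]$ and the same moments of orders $1,\dots,m$. Draw $\theta\in\{1,\dots,n\}$ with fixed positive probabilities. Given $\theta$, let $X_1,\dots,X_p$ be i.i.d. with law $\nu_\theta$. Then:*

*(1) $\mathrm{MI}(X+hG)\ge p\,I(\theta;X_1+hG_1)-\log n$ for every $h\ge0$.*

*(2) For $0\le\alpha\le m$, $\ \int_0^\infty(s^{-\alpha}+s^\alpha)J(s)\,ds=O\big(p^{(1+\alpha)/(m+1)}\big)$.*

*(3) For each fixed $s>0$, $J(s)$ is exponentially small in $p$.* [Proved in Appendix F]

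Suppose the label first affects moment $m+1$. Windows with $s\ll p^{-1/(m+1)}$ barely register it in the local means. Windows with $s\gg p^{-1/(m+1)}$ identify it from the $p$ coordinates together, and so condition it away. The dependence is visible mainly in between.

## 6 Comparisons between isotropic and anisotropic windows

Isotropic MT-covariances can be computed once and then rotated. The windows in (1) are tied to the candidate axes, so their covariances must be recomputed when $V$ changes. Theorem 3 gives the cost in information of avoiding this recomputation.

That cost cannot be removed by whitening or by reweighting the widths with a power law. The vectors in Proposition 3 are white after centering and scaling. For any fixed $\alpha$, taking $m>\alpha$ makes their weighted criterion $o(p)$, although their mutual information has order $p$.

This insensitivity has a useful side. If sources are dependent only through a shared label as in Proposition 3, the true separation matrix still leaves an exponentially small residual at any fixed width, with matched test-points. However, a small residual at one width is then no evidence that the outputs are independent.

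## 7 Conclusion

Joint diagonalization of Gaussian MT-covariances becomes exact mutual information minimization once the test-points are matched to the data and the windows can contract along one axis. Isotropic windows give a lower bound, and in high dimension the information they can miss is governed by the capacities $C_m$. Apart from Corollary 1, these are population results, and we make no claim about sample complexity. Theorem 3 leaves open unbounded coordinates and the transitions at $\varepsilon_p\asymp p^{1/m}$.

## Appendix A. The Gaussian channel representation

Let $W$ be a standard $p$-dimensional Brownian motion independent of $X$, and put $Y(s)=sX+W(s)$. The vector with entries $Y_j(a)/a$ and $Y_k(b)/b$, $k\ne j$, is a matched test-point. By Bayes' rule, the corresponding transformed law is the conditional law of $X$. Hence we may take
$$\Sigma^{(j)}(a,b)=\mathrm{Cov}\big(X\mid Y_j(a),Y_{-j}(b)\big),\qquad \Sigma(s)=\mathrm{Cov}\big(X\mid Y(s)\big).$$
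Conditioning also on the earlier paths changes nothing. Differentiating the conditional mean gives
$$\frac{\partial}{\partial y_j}E[X_k\mid Y(s)=y]=\mathrm{Cov}(X_j,X_k\mid Y(s)=y). \tag{3}$$

We use two standard identities. The first is the I-MMSE relation (Guo et al., 2005), valid in any dimension under finite variance:
$$I(X;Y(s))=\frac12\int_0^sE\big\|X-E[X\mid Y(a)]\big\|^2da. \tag{4}$$

The second comes from filtering theory (Fujisaki et al., 1972). Let $\xi$ be a subvector of $X$, and $\eta(s)$ the corresponding subvector of $Y(s)$. Let $R$ be such that $(X,R)$ is independent of the Brownian motions in $\eta$. For a square-integrable function $\phi$ of $X$, the martingale $M(s)=E[\phi\mid R,\eta(s)]$ satisfies
$$E\big(M(s_2)-M(s_1)\big)^2=\int_{s_1}^{s_2}E\big\|\mathrm{Cov}(\phi,\xi\mid R,\eta(s))\big\|^2ds. \tag{5}$$
Indeed, for $s>0$ and fixed $R$, $M$ is a smooth function of $(s,\eta(s))$ whose gradient in $\eta$ is the displayed covariance. Itô's formula then gives its quadratic variation. Continuity in $L^2$ at $s=0$ follows from $I(X;\eta(s)\mid R)\le sE\|\xi\|^2/2$, Pinsker's inequality, and approximation of $\phi$ by bounded functions.

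## Appendix B. Proof of Theorem 1

Let $h>0$ and $s=h^{-2}$, so that $Y(s)/s$ has the law of $X+hG$. The noise coordinates are independent, so
$$\mathrm{MI}(Y(s))=\sum_jI(X_j;Y_j(s))-I(X;Y(s)). \tag{6}$$
Apply (4) to each term. By orthogonality of conditional expectations,
$$\mathrm{MI}(X+hG)=\frac12\int_0^{h^{-2}}\sum_jE\Big(E[X_j\mid Y(a)]-E[X_j\mid Y_j(a)]\Big)^2da. \tag{7}$$
Now apply (5) on $[0,a]$ with $\phi=X_j$, $\xi=X_{-j}$ and $R=Y_j(a)$. The $j$-th summand in (7) equals
$$\int_0^a\sum_{k\ne j}E\big[\Sigma^{(j)}_{jk}(a,b)^2\big]\,db,$$
which proves (1) for $h>0$.

As $h\downarrow0$, $\mathrm{MI}(X+hG)\to\mathrm{MI}(X)$. Data processing gives one inequality, and weak lower semicontinuity of relative entropy gives the other. Monotone convergence extends (1) and (7) to $h=0$. ∎

## Appendix C. Proof of Theorem 2

In (1) with $h=0$, integrate first over $a\in(b,\infty)$. Use (5) with $\phi=X_k$, $\xi=X_j$ and $R=Y_{-j}(b)$. As $a\to\infty$, the martingale converges in $L^2$ to
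$$g_{jk}=E[X_k\mid X_j,Y_{-j}(b)]=E[X_k\mid X_j,Y(b)].$$
At $a=b$ its value is $E[g_{jk}\mid Y(b)]$. Therefore
$$\mathrm{MI}(X)=\frac12\sum_{j\ne k}\int_0^\infty E\big[\mathrm{Var}(g_{jk}\mid Y(b))\big]\,db.$$
Since $\Sigma_{jk}(b)=\mathrm{Cov}(X_j,g_{jk}\mid Y(b))$, the Cauchy–Schwarz inequality gives
$$\Sigma_{jk}(b)^2/\Sigma_{jj}(b)\le\mathrm{Var}(g_{jk}\mid Y(b)).$$
Equality holds exactly when $g_{jk}$ is affine in $X_j$, given $Y(b)$. This is automatic if $X_j$ takes at most two values. It also holds if $X$ is Gaussian, because the conditional law of $X$ is then Gaussian. ∎

## Appendix D. Proof of Proposition 1

We use the inequality of Brascamp and Lieb (1976): a $\kappa$-strongly log-concave law satisfies $\mathrm{Var}f\le\kappa^{-1}E\|\nabla f\|^2$.

Given $Y(s)$, the law of $X$ is $(1+s)$-strongly log-concave. Hence $\Sigma(s)\preceq(1+s)^{-1}\mathrm{Id}$, and the lower bound follows from Theorem 2.

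The density $f$ of $Y(s)$ satisfies
$$-\nabla^2\log f=s^{-1}\mathrm{Id}-\Sigma(s)\succeq\frac{\mathrm{Id}}{s(1+s)}.$$
The same bound holds for the conditional density of $Y_{-j}(s)$ given $Y_j(s)$. The $j$-th summand of (7), at $a=s$, is the expected conditional variance of $E[X_j\mid Y(s)]$ given $Y_j(s)$. By (3), it is at most $s(1+s)\sum_{k\ne j}E[\Sigma_{jk}(s)^2]$. Summing and integrating gives the upper bound. ∎

## Appendix E. Proof of Proposition 2

Put $r=p^{-1/m}\le1$, $\phi=X_j^l$, and $v_j(s)=\mathrm{Var}\,E[\phi\mid Y_{-j}(s)]$. We must bound the average of $v_j(s_*)$.

**Precisions below $r$.** Conditional variances of $\phi$ and of the $X_k$ are at most 1. Hence
$$\|\mathrm{Cov}(\phi,X\mid Y(s))\|^2\le\|\Sigma(s)\|_{\mathrm{op}}\le1+\Big(\sum_{i\ne k}\Sigma_{ik}(s)^2\Big)^{1/2}.$$
By (5) with $\xi=X$, followed by Cauchy–Schwarz,
$$v_j(r)\le\mathrm{Var}\,E[\phi\mid Y(r)]\le r+\int_0^r\sqrt{J_0(s)}\,ds\le r+\sqrt{2rD_0}=r+\sqrt{2\delta}. \tag{8}$$

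**Precisions above $r$.** By (5) with $\xi=X_{-j}$,
$$v_j(s_*)-v_j(r)=\int_r^{s_*}\sum_{k\ne j}E\big[\mathrm{Cov}(\phi,X_k\mid Y_{-j}(s))^2\big]\,ds. \tag{9}$$
Fix $s\le s_*$ and $k\ne j$, and work conditionally on $Y_{-j}(s)$. The variable $z=Y_j(s)/\sqrt s$ is $\sqrt sX_j$ plus an independent standard Gaussian. Put $\Phi(z)=E[X_k\mid Y(s)]$, so that $\Phi'(z)=\sqrt s\,\Sigma_{jk}(s)$ by (3).

The Hermite polynomial $\mathrm{He}_l$ satisfies $E\,\mathrm{He}_l(c+G_1)=c^l$. Thus
$$\mathrm{Cov}(X_j^l,X_k)=s^{-l/2}\,\mathrm{Cov}(\mathrm{He}_l(z),X_k)=s^{-l/2}\,\mathrm{Cov}(\mathrm{He}_l(z),\Phi(z)).$$
The second moment of $\mathrm{He}_l(z)$ is bounded in terms of $m$ and $s_*$.

A standard Gaussian convolved with any law on $[-L,L]$ satisfies $\mathrm{Var}f\le e^{4L^2}E[f'^2]$ (Bardet et al., 2018). Here $L\le\sqrt{s_*}$, so $\mathrm{Var}\,\Phi(z)\le e^{4s_*}s\,E[\Sigma_{jk}(s)^2]$. Apply Cauchy–Schwarz and remove the conditioning:
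$$E\big[\mathrm{Cov}(\phi,X_k\mid Y_{-j}(s))^2\big]\le C(m,s_*)\,s^{1-l}\,E[\Sigma_{jk}(s)^2].$$

For $s\ge r$ we have $s^{1-l}\le r^{1-m}$. The average of (9) over $j$ is therefore at most a constant times $r^{1-m}D_0/p=\delta$. Adding (8) completes the proof. ∎

## Appendix F. Proof of Proposition 3

Conditional independence gives
$$\mathrm{MI}(X+hG)=\sum_jI(\theta;X_j+hG_j)-I(\theta;X+hG),$$
and the last term is at most $\log n$. This proves (1).

For (2) and (3), assume $n\ge2$, since otherwise $J=0$. The positive constants $c,C$ may depend on the mixture, but not on $p$ or $s$.

**Reduction to one coordinate.** Put $z_j=Y_j(s)/\sqrt s$. Under $\nu_\theta$, let $f_\theta$ be the density of $z_1$, and $\mu_\theta(z)$ the conditional mean of $X_1$ given $z_1=z$. Let $\sigma(z)=\mathrm{Var}(X_1\mid z_1=z)>0$ under the mixture. For a pair $\theta<\theta'$, write $\Delta=\mu_\theta-\mu_{\theta'}$.

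The $\nu_\theta$ have the same finite support. Their densities $f_\theta$, and their conditional laws given $z$, are therefore within constant factors of those of the mixture. Writing a variance as half the mean squared difference of two independent copies gives
$$\Delta(z)^2\le C\sigma(z),\qquad \Sigma_{jj}(s)\ge\min_\theta\mathrm{Var}(X_j\mid\theta,z_j)\ge c\,\sigma(z_j). \tag{10}$$

Let $\rho_\theta$ be the conditional probability of $\theta$ given $Y(s)$. Given $\theta$ and $Y(s)$, the coordinates are independent. Hence, for $j\ne k$,
$$\Sigma_{jk}(s)=\sum_{\theta<\theta'}\rho_\theta\rho_{\theta'}\Delta(z_j)\Delta(z_k).$$
The weights sum to at most 1, so
$$\Sigma_{jk}(s)^2\le\sum_{\theta<\theta'}\sqrt{\rho_\theta\rho_{\theta'}}\,\Delta(z_j)^2\Delta(z_k)^2.$$
The product of $\sqrt{\rho_\theta\rho_{\theta'}}$ with the joint density of $(z_1,\dots,z_p)$ is at most $\prod_i\sqrt{f_\theta(z_i)f_{\theta'}(z_i)}$. Consequently,
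$$J(s)\le Cp^2\sum_{\theta<\theta'}\beta(s)^{p-2}A(s)B(s), \tag{11}$$
where
$$\beta=\int\sqrt{f_\theta f_{\theta'}},\qquad A=\int\sqrt{f_\theta f_{\theta'}}\,\frac{\Delta^2}{\sigma},\qquad B=\int\sqrt{f_\theta f_{\theta'}}\,\Delta^2.$$
Fix a pair, and let $d\ge m+1$ be the first order at which its moments differ.

**The range $s\le1$.** Put $\ell(x)=\exp(\sqrt s\,zx-sx^2/2)$. Then $\mu_\theta=\int x\ell\,d\nu_\theta/\int\ell\,d\nu_\theta$, and $f_\theta$ is $\int\ell\,d\nu_\theta$ times the standard Gaussian density. On $[-1,1]$,
$$e^{-|z|-1/2}\le\ell(x)\le e^{|z|},\qquad \ell^{(i)}(x)=s^{i/2}\,\mathrm{He}_i(z-\sqrt s\,x)\,\ell(x).$$
The $d$-th derivatives of $\ell$ and $x\ell$ are thus bounded by $Cs^{(d-1)/2}e^{2|z|}$. Their Taylor polynomials of degree $d-1$ have equal integrals under $\nu_\theta$ and $\nu_{\theta'}$. It follows that
$$|\Delta(z)|\le Cs^{(d-1)/2}e^{3|z|}.$$
Every conditional atom has mass at least $ce^{-2|z|}$, so $\sigma(z)\ge ce^{-4|z|}$. Therefore $A,B\le Cs^{d-1}$.

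The means of $\mathrm{He}_d(z)$ under $f_\theta$ and $f_{\theta'}$ differ by a nonzero constant times $s^{d/2}$. By Cauchy–Schwarz,
$$cs^d\le\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2\cdot2\int\mathrm{He}_d^2\,(f_\theta+f_{\theta'})\le C(1-\beta).$$
Hence $\beta(s)\le e^{-cs^d}$. The contribution of this pair to the integral in (2) over $(0,1]$ is at most
$$Cp^2\int_0^1s^{2d-2-\alpha}e^{-c(p-2)s^d}ds=O\big(p^{(1+\alpha)/d}\big).$$

**The range $s\ge1$.** Data processing gives $\beta(s)\le\beta(1)<1$. By (10), $A\le C$ and $B\le C\,E[\sigma(z_1)]$. Estimating $X_1$ by the support point nearest to $z_1/\sqrt s$ shows that $E[\sigma(z_1)]\le Ce^{-cs}$. This range therefore contributes $O(p^2\beta(1)^{p-2})$, which proves (2).

Finally, $\beta(s)<1$ for every $s>0$, so (3) follows from (11). ∎

## Appendix G. Proofs of Theorem 3 and Corollary 2

**A compact formulation.** Let $\mathcal P(K)$ be the space of probability measures on $K$, with the weak topology. For $\nu\in\mathcal P(K)$, let $H_h(\nu)$ be the differential entropy of $\nu*N(0,h^2)$, or the Shannon entropy of $\nu$ if $h=0$. This function is continuous. For $h>0$, continuity follows by dominated convergence, since the densities have a common Gaussian envelope.

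For a law $\Lambda$ on $\mathcal P(K)$ with mean $\bar\nu$, put
$$\mathcal I(\Lambda)=H_h(\bar\nu)-\int H_h\,d\Lambda,\qquad v(\Lambda)=\sum_{l=1}^m\mathrm{Var}_{\nu\sim\Lambda}\Big(\int x^l\,d\nu\Big).$$
Both functions are continuous on a compact space. If $\Lambda$ is the law of the conditional distribution of $\xi$ given $\theta$, then $\mathcal I(\Lambda)=I(\theta;\xi+hG_1)$. Hence
$$C_m=\max\{\mathcal I(\Lambda):v(\Lambda)=0\}.$$
For $\epsilon>0$, the function $v$ is bounded away from zero on the compact set $\{\mathcal I\ge C_m+\epsilon\}$. So there is $L_\epsilon<\infty$ such that
$$\mathcal I(\Lambda)\le C_m+\epsilon+L_\epsilon v(\Lambda)\quad\text{for all }\Lambda. \tag{12}$$

**Upper bound.** Since $D_0\le D$, it suffices to treat vectors with $D_0(X)\le\varepsilon_p$. Fix $s_*\ge1$, and let $\Lambda_j$ be the law of the conditional distribution of $X_j$ given $Y_{-j}(s_*)$. Proposition 2 and the second condition in (2) give $p^{-1}\sum_jv(\Lambda_j)\to0$, uniformly over these vectors. By (12),
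$$\frac1p\sum_j\mathcal I(\Lambda_j)\le C_m+o(1). \tag{13}$$

If $h>0$, put $s=h^{-2}$ and choose $s_*\ge s$. The chain rule and data processing give
$$\mathrm{MI}(X+hG)=\sum_jI\big(Y_j(s);Y_1(s),\dots,Y_{j-1}(s)\big)\le\sum_jI\big(Y_j(s);Y_{-j}(s_*)\big)=\sum_j\mathcal I(\Lambda_j).$$
Together with (13), this is the required bound.

If $h=0$ and $K$ is finite, use (6) and $I(X;Y(s_*))\le H(X)$:
$$\mathrm{MI}(X)\le\mathrm{MI}(Y(s_*))+\sum_jH(X_j\mid Y_j(s_*)).$$
As above, the first term is at most $\sum_jI(X_j;Y_{-j}(s_*))=\sum_j\mathcal I(\Lambda_j)$. By Fano's inequality for nearest-point decoding, $H(X_j\mid Y_j(s_*))\to0$ as $s_*\to\infty$, uniformly over laws on $K$. Apply (13), letting first $p\to\infty$ and then $s_*\to\infty$.

**Lower bound.** A maximizing $\Lambda$ is supported on a set $\mathcal M\subset\mathcal P(K)$ of measures with prescribed first $m$ moments. Finitely supported measures are dense in $\mathcal M$. To see this, partition $K$ into finitely many sets of small diameter. On each set, Carathéodory's theorem replaces the measure by a finitely supported one with the same mass and first $m$ moments.

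Thus $\Lambda$ is a weak limit of laws carried by finitely many finitely supported measures $\nu_\theta\in\mathcal M$. Replacing each $\nu_\theta$ by $(1-\lambda)\nu_\theta+\lambda\bar\nu$, with $\lambda>0$ small, gives them a common support and keeps them in $\mathcal M$. By continuity, for each $\epsilon>0$ there is a mixture as in Proposition 3 with
$$I(\theta;X_1+hG_1)\ge C_m-\epsilon.$$
For this mixture, $D_0\le D=O(p^{1/(m+1)})$. The first condition in (2) makes this at most $\varepsilon_p$ for large $p$. Part (1) of Proposition 3 now gives the lower bound. ∎

**Proof of Corollary 2.** If $|K|\le m+1$, the first $m$ moments determine a measure on $K$, so $C_m=0$. If $|K|\ge m+2$, some nonzero signed measure on $m+2$ points annihilates all polynomials of degree at most $m$. Its normalized positive and negative parts have disjoint supports and equal first $m$ moments. Gaussian convolution is injective, so $C_m>0$. When $h=0$, a fair choice between these two measures gives $C_m\ge\log2$. Taking $m=q-1$ and $m=q-2$ in Theorem 3 proves (1).

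For $K=[-1,1]$, it follows that $C_m>0$ for every $m$. As $m$ increases, the compact sets $\{v=0\}$ decrease. Their intersection consists of point masses on $\mathcal P(K)$, because moments determine a measure on an interval. Since $\mathcal I$ is continuous and vanishes there, $C_m\to0$. These two facts and Theorem 3 prove (2). ∎
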